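# A Game Theoretic Origin of Navigability without Routing Incentives — Competition for Reciprocity and Mutual Consent

Claude

*Autonomous unpublished manuscript*

## Abstract

Small worlds are navigable when the probability of a tie is inversely proportional to its rank, the number of people who live closer. Yang and Chen attributed this law to a tradeoff between distance and reciprocity, but their players live on a uniform grid and may only choose the exponent of a power law. We study a game in which players choose individuals, each person reciprocates only her few nearest ties, and no payoff mentions routing. Players have private i.i.d. affinities with nonpositive median and a smooth unbounded tail; Gaussian and Student laws qualify.

With one-sided ties the equilibrium is unique. In every finite metric space, and for every nondecreasing value of distance, it links each pair with at least inverse-rank probability, up to a logarithmic factor.

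Our main result concerns ties that need mutual consent, where the equilibrium without deadlocked pairs is unique. Suppose that the population has regular, possibly non-uniform, growth, that affinities are heavy-tailed, and that the value of distance grows at a bounded polynomial rate. Then the tie probability is $\Theta(1/\text{rank})$ and expected degrees are $O(\log n)$. Given the usual local contacts, greedy routing takes $O(\log n)$ expected steps between any two people. No parameter has to be matched to the dimension. Under further stated conditions, we obtain polylogarithmic bounds for light tails and for arbitrary populations in doubling metrics.

## 1. Introduction

Milgram's letters reached strangers through short chains of acquaintances [18]. Watts and Strogatz showed that a few random ties suffice for such chains to exist [22]. Kleinberg asked how people find them [12]. On a $k$-dimensional grid with ties of probability proportional to $d^{-r}$, decentralized search is fast only when $r=k$. For uneven populations the corresponding condition is the *inverse-rank law*, which Liben-Nowell et al. found in the LiveJournal network [16].

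Why should a society obey this law? Kleinberg's survey asks whether self-interested behavior can bring it about [13]. Yang and Chen proposed that navigability is a by-product of motives unrelated to search: people want distant contacts, and they want to be reciprocated [23]. In their Distance-Reciprocity Balanced (DRB) game each player picks an exponent, and $r\equiv k$ is the only stable equilibrium. They left open the theory for non-uniform populations and for other payoffs.

Their result depends on the restriction to power laws. On a grid of side $S$, with tradeoff exponent $\alpha$, their navigable equilibrium pays $\Theta(S^\alpha/\ln^{\alpha+2}S)$. A player who puts half of her probability on a grid neighbor and spreads the rest uniformly earns $\Omega(S^\alpha/\ln S)$. Her payoff gives her no reason to supply the intermediate scales on which navigation depends.

In this paper we show that their explanation survives without that restriction, once reciprocity is *scarce*. In our game a person reciprocates only the few nearest of those who seek her out.

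A heuristic shows why this helps. Suppose that on average $\Lambda(d)$ people within distance $d$ approach $v$, and that she has room for one. An approach from distance $d$ then succeeds with probability about $e^{-\Lambda(d)}$. If success is worth $d^\alpha$ and an approach costs $1$, people enter until $\Lambda(d)=\alpha\ln d$. Every doubling of distance thus holds the same number of ties. This is Kleinberg's law, whatever $\alpha$ and the dimension are.

Under the assumptions on affinities in Section 2.2, our contributions are the following.

- **One-sided ties.** The unique equilibrium dominates the inverse-rank law in every metric space, up to a logarithmic factor that disappears for heavy tails (Theorem 3.2). On the torus we find the exact constant (Theorem 3.3). Best responses approach the equilibrium quickly (Theorem 3.6).
- **Mutual consent.** Here each person's availability depends on everyone else's, at every scale. On regular populations, with a growth condition on the value of distance, the equilibrium obeys the inverse-rank law from both sides (Theorem 3.4). A lower bound holds for arbitrary populations in doubling metrics, if tails are heavy and the value varies slowly, or if the value is constant (Theorem 3.5).
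- **Navigability.** In doubling metrics with local contacts, these laws give bounds on greedy routing, as good as $O(\log n)$ (Theorem 4.1). With one-sided ties, a non-greedy decentralized search takes $n^{o(1)}$ steps on every connected graph (Theorem 4.2).

To our knowledge, no earlier game derives the inverse-rank law from unrestricted choices of partners and payoffs that ignore routing.

**Additional related work.** Several models put search into the dynamics [6, 20] or into the payoffs [3, 10, 14]. Others avoid search, but need a critical forgetting rate [5] or costs adapted to the geometry [1]. Even-Dar and Kearns study equilibrium diameter under distance-dependent costs [7]. Alamdari obtains short greedy routes from agents who buy links using local information [2].

The closest mechanism is Sandberg's independent interest model [19]. There a person befriends anyone more interesting than everyone nearer, which gives the inverse-rank law without tuning. The growth model of Malkov and Ponomarenko is similar in spirit [17]. Both prescribe a linking rule, with no equilibrium or consent.

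We borrow several ideas. The indifference argument above is the one behind Butters' price dispersion [4], and the crowding out of far by near goes back to Stouffer [21]. Mutual consent follows Jackson and Wolinsky [11], and private link values are standard in econometric models of networks [15]. The passage from tie probabilities to routing times follows Kleinberg [12], Kumar et al. [9], and Fraigniaud and Giakkoupis [8].

## 2. Small-World Formation Games

### 2.1 Game Formulation

**Population.** The players form a metric space $(V,d)$ with $n\ge3$ points, minimum distance at least $1$, and diameter $\Delta$. Let $B(v,r)$ be the closed ball and $N(v,r)$ its size. Fix any strict order $\prec$ on unordered pairs in which shorter pairs come first. Put $\operatorname{rank}_v(u)=|\{w\ne v: vw\preceq vu\}|$, so that $\operatorname{rank}_v(u)\le N(v,d(u,v))$.

We use three increasingly strong conditions, with constants $A,D>0$.

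- The metric is *doubling* if every ball is covered by $A$ balls of half its radius. This places no restriction on population density.
- The population has *bounded growth* if $N(v,2r)\le A\,N(v,r)$ for all $v$ and $r>0$.
- The population is *regular* if, in addition, $N(v,s)\le A(s/r)^D N(v,r)$ for $1\le s\le r\le2\Delta$.

Tori are regular. So are the populations of fractional dimension, $N(v,r)=\Theta(r^D)$, discussed in [23]. In a regular population the dimension may also vary with place and scale.

**Strategies.** Player $u$ privately observes an *affinity* $\xi_{uv}$ for each $v\neq u$, and then names any set of players.

- In the *one-sided* game, $u$ has a tie to $v$ if she names $v$. The ties *at* $v$ are those made to $v$.
- In the *mutual* game, a tie exists if each player names the other. It belongs to both players and is a tie at both.

**Objective.** For routing, we assume as usual that each $v$ has, for every target $t\ne v$, a fixed *local contact* strictly closer to $t$. A tie makes its two ends contacts of each other. Greedy routing passes the message to the contact closest to the target. Neither local contacts nor routing enter the payoffs.

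### 2.2 Competitive Distance-Reciprocity Payoff

Player $v$ has a capacity $m_v\in\{1,\dots,m\}$. She *reciprocates*, or gives attention to, the first $m_v$ ties at $v$ in the order $\prec$. Let $b:[1,\infty)\to(0,\infty)$ be a nondecreasing *value of distance*, and put $\beta=b(\Delta)/b(1)$. The payoff of $u$ is

$$\pi_u=\sum_{v:\ u\text{ has a tie to }v}\Big(\xi_{uv}\,b(d(u,v))\,\mathbf 1\{v\text{ reciprocates the tie}\}-1\Big).$$

We call this the *competitive distance-reciprocity (CDR)* game. Like the DRB payoff, it multiplies distance by reciprocity, but it does so tie by tie.

The affinities are i.i.d. over ordered pairs. Write

$$T(z)=\Pr(\xi>z),\qquad \eta(z)=-zT'(z)/T(z),\qquad \ell(y)=1+\ln y .$$

**Standing assumption.** We have $T(0)\le 1/2$, and $T$ is positive and continuously differentiable on $(0,\infty)$. Some positive moment of $\max(\xi,0)$ is finite. For some constant $\theta$,

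$$\eta(z)\le\theta\,\ell(1/T(z))^{\gamma}\qquad\text{for all } z>0. \tag{1}$$

Here $\gamma=1$ in general, which covers Gaussian, logistic and Laplace affinities. We call the affinities *heavy-tailed*, and set $\gamma=0$, if (1) holds with $\gamma=0$ and $\liminf_{z\to\infty}\eta(z)>0$. All Student laws are heavy-tailed.

Constants $c,C>0$, and those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $T$, $m$, $b(1)$ and the constants in the hypotheses.

## 3. Properties of the CDR Game

### 3.1 Equilibrium Existence

We use Bayes–Nash equilibrium and identify strategies that agree almost surely. Under mutual consent, two players may refuse each other only because each expects a refusal. A pair is *deadlocked* if neither ever names the other. In the mutual game we consider only equilibria without deadlocked pairs.

Let $R_v(u)$ be the probability that fewer than $m_v$ ties at $v$ precede $uv$. Define the *appeal* of $v$ to $u$ by

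$$a_v(u)=T\Big(\frac1{b(d(u,v))\,R_v(u)}\Big).$$

**Theorem 3.1.** *Each game has exactly one such equilibrium. In it, $u$ names $v$ if and only if $\xi_{uv}\,b(d(u,v))\,R_v(u)>1$. Ties are independent. The probability $p(u,v)$ that $u$ has a tie to $v$ is $a_v(u)$ in the one-sided game and $a_v(u)\,a_u(v)$ in the mutual game.*

*Proof.* The ties at $v$ that precede $uv$ do not involve $u$. Hence $u$'s expected payoff splits into one independent decision for each $v$.

We induct along $\prec$, assuming that all pairs before $uv$ follow the stated rule. With positive probability, independently of $v$'s affinities, none of the earlier candidates names $v$. In particular $R_v(u)>0$. In the one-sided game the stated rule is then $u$'s unique best response.

In the mutual game, suppose that $v$ names $u$ with positive probability. Conditional on this, $v$ has room for $u$ with some probability $R'>0$. So $u$ names $v$ exactly when $\xi_{uv}bR'>1$. This event has positive probability and is independent of the earlier ties at $u$. Therefore $v$'s best response is the stated rule. That rule is independent of the earlier ties at $v$, so $R'=R_v(u)$.

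Conversely, the rules defined by this recursion are best responses to one another. ∎

### 3.2 Equilibrium Structure with One-Sided Ties

**Theorem 3.2.** *In every finite metric space and for every $b$, the one-sided equilibrium satisfies*

$$p(u,v)\ \ge\ \frac{c}{\operatorname{rank}_v(u)\ \ell(\operatorname{rank}_v(u))^{\gamma}} .$$

*In both games, the expected number of ties at each player is $O(\ln(n\beta))$.*

*Proof (sketch).* A candidate who enters with probability $p$ raises the next candidate's cutoff by a factor $1+O(p)$. So $1/p$ grows by at most a constant, or a logarithm, per candidate. On the other hand, $R_v$ decays exponentially in the expected number of ties. See Appendix A. ∎

On Kleinberg's grid we can say exactly what emerges.

**Theorem 3.3.** *Let $V$ be a $k$-dimensional torus with Manhattan distance, and let $b(d)=b(1)d^\alpha$ with $\alpha>0$. Suppose that $\eta(z)\to\eta_\infty\in(0,\infty]$ as $z\to\infty$. As $d=d(u,v)\to\infty$, uniformly over tori of side greater than $2d$, the one-sided equilibrium satisfies*

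$$p(u,v)=(1+o(1))\Big(\frac\alpha k+\frac1{\eta_\infty}\Big)\frac{k!}{(2d)^{k}} .$$

The proof is in Appendix B. Tastes determine the constant, and the exponent is always $k$. For Gaussian affinities $\eta_\infty=\infty$, which recovers the heuristic of the introduction.

### 3.3 Equilibrium Structure under Mutual Consent

Now $v$ is crowded only by people whom she also wants, and she wants only people who are not crowded. The inverse-rank law requires everyone's appeal at distance $d$ to be about $N(v,d)^{-1/2}$. The danger is that imbalances between regions compound over $\log n$ scales. Our main theorem shows that they do not.

**Theorem 3.4.** *Let the population be regular, and suppose that for some constant $\alpha$*

$$\ln\frac{b(2r)}{b(r)}\le\frac{\alpha}{\ell(r)^\gamma}\qquad\text{for all } r\ge1. \tag{2}$$

*In the mutual equilibrium, expected degrees are $O(\ln n)$, and every pair at distance $d$ satisfies*

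$$\frac{c}{\ell(d)^{C}\operatorname{rank}_v(u)}\ \le\ p(u,v)\ \le\ \frac{C\,\ell(d)^{C}}{\operatorname{rank}_v(u)} .$$

*If affinities are heavy-tailed, then $p(u,v)=\Theta(1/\operatorname{rank}_v(u))$.*

Condition (2) allows every power of $d$ for heavy tails, and every power of $\ell(d)$ in general.

*Proof (sketch).* Take the place and scale at which total appeal exceeds its balanced value by the largest factor $M$. Then nobody's appeal is more than about $M$ times too small, and consequently nobody's is more than about $M$ times too large. A sizable fraction of the extremal ball must therefore have appeal $M$ times too large. These people would form about $M^2$ ties each among themselves, which would destroy their appeal. So $M$ is bounded. See Appendix C. ∎

If the value of distance varies little, cities and deserts are allowed as well.

**Theorem 3.5.** *Let the metric be doubling. Suppose that affinities are heavy-tailed or that $b$ is constant. Then the mutual equilibrium satisfies*

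$$p(u,v)\ \ge\ \frac{c}{(\beta\ln(n\Delta))^{C}\,N(v,3d(u,v))} .$$

The proof is in Appendix D.

### 3.4 Convergence under Best Response Dynamics

In a synchronous step, every player best-responds to the strategies of the previous step.

**Theorem 3.6.** *Consider the one-sided game in any finite metric space, from any initial profile, and let $0<\varepsilon<1$. After $O(\ln^\gamma n\cdot\ln(n\beta)+\ln(1/\varepsilon))$ synchronous steps, every tie probability is, and remains, within a factor $1\pm\varepsilon$ of its equilibrium value.*

*Proof (sketch).* Errors travel only from nearer candidates to farther ones. When position is measured by the expected number of preceding ties, the settled part of each list advances at a steady rate. See Appendix E. ∎

## 4. Quality of Equilibria

We measure an equilibrium by the quantity that its players ignore.

**Theorem 4.1.** *Define $P$ according to the setting:*

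| | Setting | $P$ |
|---|---|---|
| (a) | one-sided game | $\ln^\gamma n$ |
| (b) | mutual game, hypotheses of Theorem 3.4 | $1$ for heavy tails, $\ln^C n$ otherwise |
| (c) | mutual game, hypotheses of Theorem 3.5 | $(\beta\ln(n\Delta))^C$ |
| (d) | one-sided game, $T(z)=O(e^{-z^\sigma})$ for some $\sigma>0$, and each holder uses only local contacts and the ties she reciprocates | $\beta\ln^{1+1/\sigma}n$ |

*If the population has bounded growth, greedy routing between any two players takes $O(P\ln 2\Delta)$ expected steps. If the metric is only doubling, the same bound holds for the worst source, on average over a uniformly random target.*

The proof is in Appendix F. Regular populations have $\ln 2\Delta=O(\ln n)$, so case (b) with heavy tails gives $O(\ln n)$ steps.

Case (d) is also worth noting. Take a torus, Gaussian affinities, $b(d)=1+\ln d$ and capacity one. No power law appears among these primitives. Yet the reciprocated ties, at most one per person, already give polylogarithmic routing.

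Fraigniaud and Giakkoupis showed that rank-based contacts make any graph searchable in $2^{(\log n)^{1/2+o(1)}}$ steps, and that this nearly matches the known lower bound for one contact per node [8]. Our equilibrium supports a bound of the same form.

**Theorem 4.2.** *Let $d$ be the distance in any connected graph, with neighbors as local contacts. With probability at least $1-1/n$, the one-sided equilibrium network allows delivery between all pairs in $\exp(O(\sqrt{\ln n\,\ln\ln n}))$ steps. The algorithm knows the base graph, carries a list of waypoints, and sees only the ties of the current holder.*

The proof is in Appendix G.

## 5. Discussion and Future Work

Our results support the thesis of [23] that distance and reciprocity can explain navigability. They also identify an ingredient that makes the explanation independent of functional form. Scarce attention makes a crowded scale unattractive and an empty scale attractive. Without the capacity limit, every pair would link with probability bounded below.

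We changed the payoff, so we do not settle how the DRB game itself behaves on non-uniform populations. Our model also has limits. Degrees are logarithmic, and when $b$ is polynomial most long ties go unreciprocated, as they do in the DRB equilibrium. Affinities are independent and unbounded. For mutual consent we do not treat light tails together with polynomial $b$, nor the speed of best responses.

A natural next step is the mutual game with public affinities. Its ties are dependent, and we do not know whether its pairwise stable network is navigable.

## References

1. D. Achlioptas and P. Siminelakis. Navigability is a robust property. arXiv:1501.04931, 2015.
2. S. Alamdari. Small-world formation via local information. arXiv:2301.00849, 2023.
3. J. Berger, T. Friedrich, P. Lenzner, P. Machaira and J. Ruff. Strategic network creation for enabling greedy routing. arXiv:2403.15307, 2024.
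4. G. Butters. Equilibrium distributions of sales and advertising prices. *Rev. Econ. Stud.* 44, 1977.
5. A. Chaintreau, P. Fraigniaud and E. Lebhar. Networks become navigable as nodes move and forget. ICALP 2008.
6. A. Clauset and C. Moore. How do networks become navigable? arXiv:cond-mat/0309415, 2003.
7. E. Even-Dar and M. Kearns. A small world threshold for economic network formation. NIPS 2006.
8. P. Fraigniaud and G. Giakkoupis. On the searchability of small-world networks with arbitrary underlying structure. STOC 2010.
9. R. Kumar, D. Liben-Nowell and A. Tomkins. Navigating low-dimensional and hierarchical population networks. ESA 2006.
10. A. Gulyás, J. Bíró, A. Kőrösi, G. Rétvári and D. Krioukov. Navigable networks as Nash equilibria of navigation games. *Nat. Commun.* 6, 2015.
11. M. Jackson and A. Wolinsky. A strategic model of social and economic networks. *J. Econ. Theory* 71, 1996.
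12. J. Kleinberg. The small-world phenomenon: an algorithmic perspective. STOC 2000.
13. J. Kleinberg. Complex networks and decentralized search algorithms. ICM 2006.
14. P. Lenzner and P. Machaira. Greedy routing reachability games. arXiv:2601.23126, 2026.
15. M. Leung. Two-step estimation of network-formation models with incomplete information. *J. Econometrics* 188, 2015.
16. D. Liben-Nowell, J. Novak, R. Kumar, P. Raghavan and A. Tomkins. Geographic routing in social networks. *PNAS* 102, 2005.
17. Y. Malkov and A. Ponomarenko. Growing homophilic networks are natural navigable small worlds. arXiv:1507.06529, 2015.
18. S. Milgram. The small world problem. *Psychology Today*, 1967.
19. O. Sandberg. Double clustering and graph navigability. arXiv:0709.0511, 2007.
20. O. Sandberg and I. Clarke. The evolution of navigable small-world networks. arXiv:cs/0607025, 2006.
21. S. Stouffer. Intervening opportunities: a theory relating mobility and distance. *Am. Sociol. Rev.* 5, 1940.
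22. D. Watts and S. Strogatz. Collective dynamics of 'small-world' networks. *Nature* 393, 1998.
23. Z. Yang and W. Chen. A game theoretic model for the formation of navigable small-world networks — the tradeoff between distance and reciprocity. arXiv:1411.4097.

## Appendix A: Commonly Used Results and Proof of Theorem 3.2

Fix $v$, and list the other players as $u_1,u_2,\dots$ in order of rank. Put $d_j=d(v,u_j)$, $d_0=1$, $p_j=p(u_j,v)$ and $\Lambda_j=\sum_{i<j}p_i$.

Let $X_j$ count the ties at $v$ from $u_1,\dots,u_{j-1}$. Put $R_j=\Pr(X_j<m_v)$ and $z_j=1/(b(d_j)R_j)$. Then

$$p_j=w_j\,T(z_j)\le 1/2,$$

where $w_j=1$ in the one-sided game and $w_j=a_{u_j}(v)$ in the mutual game. Write $Y=1/T$.

**Lemma A.1.** *We have $4^{-\Lambda_j}\le R_j\le2^m e^{-\Lambda_j/2}$. Also $R_{j+1}=(1-h_jp_j)R_j$ with $h_j\in[0,1]$, and $h_j\ge1-m/(\Lambda_j-m)$ when $\Lambda_j>2m$.*

*Proof.* The first claim follows from $R_j\ge\prod_{i<j}(1-p_i)$ and $R_j\le2^m\,\mathbb E\,2^{-X_j}$. The recursion holds with $h_j=\Pr(X_j=m_v-1)/R_j$.

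Let $e_q$ be the $q$th elementary symmetric polynomial in the odds $p_i/(1-p_i)\in[p_i,1]$, for $i<j$. Then $\Pr(X_j=q)=e_q\Pr(X_j=0)$ and $q\,e_q\ge(\Lambda_j-q+1)e_{q-1}$. Hence

$$\Pr(X_j=q-1)\le\frac m{\Lambda_j-m}\Pr(X_j=q)\qquad(1\le q<m_v).$$

Summing the geometric series gives the bound on $h_j$. ∎

**Lemma A.2.** *If $0<\zeta\le ez$, then $\eta(\zeta)\le C\,\ell(Y(z))^\gamma$.*

*Proof.* The derivative of $\ell(Y)$ with respect to $\ln z$ is $\eta\le\theta\,\ell(Y)$. So $\ell(Y(\zeta))\le e^\theta\ell(Y(z))$. Now apply (1). ∎

**Lemma A.3.** *For $1\le j\le n$ and $r\ge d_{j-1}$,*

$$Y\Big(\frac1{b(r)R_j}\Big)\le C+C\,\ell(j)^\gamma\sum_{i<j}w_i\le C\,j\,\ell(j)^\gamma .$$

*Proof.* Let $Y_j=Y(z_j)$ and $Y_j^+=Y(1/(b(d_j)R_{j+1}))$. We have $\ln(R_j/R_{j+1})\le2p_j=2w_j/Y_j\le1$. Lemma A.2 then gives

$$\ln(Y_j^+/Y_j)\le Cw_j\,\ell(Y_j)^\gamma/Y_j\le C.$$

Since $b$ is nondecreasing, it follows that

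$$Y_{j+1}\le Y_j^+\le Y_j+Cw_j\,\ell(Y_j)^\gamma .$$

Also $Y_1\le Y(1/b(1))\le C$. Using $\ell(y)\le2\sqrt y$, we first get $Y_j\le Cj^2$, and hence $\ell(Y_j)\le C\ell(j)$. Now sum the recursion. The left side of the lemma is at most $Y_{j-1}^+$, or at most $Y(1/b(1))$ when $j=1$. ∎

**Lemma A.4.** *For $r\ge1$, the expected number of ties at $v$ of length at most $r$ is at most $C\,\ell\big(N(v,r)\,b(r)/b(1)\big)$.*

*Proof.* Let $N=N(v,r)$. By the moment assumption, there is $z^*\le CN^C$ with $T(z^*)\le1/N$. If $d_j\le r$ and $\Lambda_j\ge2\ln(2^mb(r)z^*)$, then Lemma A.1 gives $z_j\ge z^*$, so $p_j\le1/N$. These terms sum to at most $1$. The remaining terms sum to at most $\max\{0,\,2\ln(2^mb(r)z^*)\}+1/2$. ∎

Theorem 3.2 follows from Lemma A.3 with $r=d_j$ and Lemma A.4 with $r=\Delta$.

## Appendix B: Proof of Theorem 3.3

Below half the side length, the sequence $(d_j)$ is that of $\mathbb Z^k$. So for each capacity it suffices to study one infinite sequence. It satisfies $d_j=(j/\omega)^{1/k}(1+O(j^{-1/k}))$, where $\omega=2^k/k!$.

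We use the following elementary fact.

(†) *Suppose that the upward steps of a sequence $y_j$ tend to zero. Suppose also that for each $\varepsilon>0$ and all large $j$, $y_j>y^*+\varepsilon$ implies $y_{j+1}\le y_j-c_\varepsilon/j$, with $c_\varepsilon>0$. Then $\limsup y_j\le y^*$.*

Put $\tilde z_j=1/(b(1)(j/\omega)^{\alpha/k}R_j)$ and $\tilde p_j=T(\tilde z_j)$. By Lemmas A.2 and A.3,

$$|\ln(p_j/\tilde p_j)|=O(j^{-1/k}\ln j)\to0.$$

Theorem 3.2 gives $\Lambda_j\to\infty$, so $h_j\to1$. Moreover,

$$\ln\tilde z_{j+1}-\ln\tilde z_j=-\ln(1-h_jp_j)-\tfrac\alpha k\ln(1+1/j).$$

For any fixed $K$ and large $j$, this increment exceeds a positive constant whenever $\tilde z_j\le K$. Applying (†) to $-\ln\tilde z_j$ shows that $\tilde z_j\to\infty$. Hence $p_j\to0$.

Let $y_j=\ln(j\tilde p_j)$. By the mean value theorem,

$$y_{j+1}-y_j=\eta_j\ln(1+1/j)\Big[\frac1{\eta_j}+\frac\alpha k-(1+o(1))e^{y_j}\Big],$$

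where $\eta_j$ is a value of $\eta$ between $\tilde z_j$ and $\tilde z_{j+1}$. Thus $\eta_j\to\eta_\infty$, and $\eta_j=O(\ln j)$ by (1) and Lemma A.3.

Put $y^*=\ln(\alpha/k+1/\eta_\infty)$. Fact (†) gives $\limsup y_j\le y^*$. The downward steps therefore also tend to zero, and (†) applied to $-y_j$ gives $\liminf y_j\ge y^*$. Finally, $j\sim\omega d_j^k$. ∎

## Appendix C: Proof of Theorem 3.4

Regularity gives $r^D/A\le N(v,r)\le Cr^C$ for $1\le r\le2\Delta$. It also gives $\operatorname{rank}_v(u)=\Theta(N(v,d(u,v)))$, and $N(u,r)=\Theta(N(v,r))$ whenever $d(u,v)\le2r$.

By (2), $b(r)/b(1)\le Cr^C$. So by Lemma A.4, the expected number of ties at $v$ of length at most $r$ is at most $C\ell(r)$. This proves the degree bound.

For real $r\ge1$, let $R_v[r]$ be the probability that $v$ has fewer than $m_v$ ties of length less than $r$. Define

$$a_v[r]=T\Big(\frac1{b(r)R_v[r]}\Big),\qquad H(x,r)=\sum_{u\in B(x,2r)}a_u[r].$$

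Note that $a_v(u)\le a_v[d(u,v)]$.

**Lemma C.1 (appeal recovers slowly).** *There is a constant $\kappa$ with the following property. If $d_{j-1}\le s\le r\le 2\Delta$ and $0<R'\le R_j$, then*

$$T\Big(\frac1{b(r)R'}\Big)\le C(r/s)^\kappa\,T\Big(\frac1{b(s)R_j}\Big).$$

*Proof.* We may assume $R'=R_j$. Since $j\le N(v,s)\le Cs^C$, Lemma A.3 and (1) give $\eta\le C\ell(s)^\gamma$ between the two cutoffs. By (2), their logarithms differ by at most $\alpha(1+\log_2(r/s))/\ell(s)^\gamma$. Multiply the two bounds. ∎

In particular,

$$a_v[r]\le C(r/s)^\kappa a_v(u)\quad\text{if } s\le d(u,v)<r, \tag{3}$$

$$a_v(u)\le C\,a_v[s]\quad\text{if } s\le d(u,v)\le2s. \tag{4}$$

Fix $r_0\in[1,2\Delta]$ and $L\ge1$. Consider the following two inequalities, for all $v$ and all $1\le s\le r\le r_0$:

$$\frac1{a_v[r]}\le L\Big(1+\sum_{i\ge0:\ 2^i\le r}H(v,2^i)\Big), \tag{I}$$

$$a_v[r]\sum_{u:\ s\le d(u,v)<r}a_u[r]\le L\,(r/s)^{2\kappa}. \tag{II}$$

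Inequality (I) holds with $L=C\ell(r_0)^\gamma$. To see this, apply Lemma A.3, group the $w_i$ by dyadic distance, and use (4).

Inequality (II) holds with $L=C\ell(r_0)$. Indeed, by (3) at both ends, each term on the left is at most $C(r/s)^{2\kappa}p(u,v)$, and these probabilities sum to at most $C\ell(r)$.

**Lemma C.2 (balance).** *If (I) and (II) hold, then for all $v$ and $1\le r\le r_0$,*

$$cL^{-C}\le a_v[r]\sqrt{N(v,r)}\le CL^C .$$

*Proof.* Write $\lesssim$ for an inequality up to a factor $CL^C$. Let

$$M=\max\Big\{1,\ \sup_{x\in V,\ 1\le r\le r_0}\frac{H(x,r)}{\sqrt{N(x,r)}}\Big\}.$$

*Step 1: lower bound.* By regularity, $\sum_{2^i\le r}\sqrt{N(v,2^i)}\le C\sqrt{N(v,r)}$. So (I) gives

$$a_v[r]\gtrsim\frac1{M\sqrt{N(v,r)}}. \tag{5}$$

*Step 2: upper bound.* Choose a constant $K\ge 2$ such that $N(v,r/K)\le N(v,r/2)/2$ whenever $r\ge K$. For such $r$, at least $cN(v,r)$ players $u$ satisfy $r/K\le d(u,v)<r$. Apply (5) to each of them and substitute into (II). This gives

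$$a_v[r]\lesssim\frac M{\sqrt{N(v,r)}}. \tag{6}$$

For $r<K$, (6) is trivial because $N(v,r)\le C$.

*Step 3: bounding $M$.* Suppose $M>1$. Choose $x$ and $r$ with $H(x,r)\ge M\sqrt N/2$, where $N=N(x,r)$. Let

$$W=\{u\in B(x,2r):\ a_u[r]\ge M/(4A\sqrt N)\}.$$

The ball has at most $AN$ members, so those outside $W$ contribute at most $M\sqrt N/4$ to $H(x,r)$. By (6), each member of $W$ contributes $\lesssim M/\sqrt N$. Hence $|W|\gtrsim N$. The factor $M$ has cancelled.

Cover $B(x,2r)$ by $C$ balls of radius $r/3$. One of them contains a set $W'\subseteq W$ of size $\varphi N$, with $\varphi\gtrsim1$. This set has diameter less than $r$. Fix $v\in W'$, and choose $\varepsilon\in(0,1]$ with $\varepsilon\gtrsim1$ and $A\varepsilon^DN(v,r)\le\varphi N/2$.

If $\varepsilon r<1$, then $r\lesssim1$. So $N\lesssim1$, and $M\le C\sqrt N\lesssim1$.

Otherwise $N(v,\varepsilon r)\le\varphi N/2$. So at least $\varphi N/2$ members $u$ of $W'$ satisfy $\varepsilon r\le d(u,v)<r$. Inequality (II) gives

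$$\Big(\frac M{4A\sqrt N}\Big)^2\,\frac{\varphi N}2\le L\varepsilon^{-2\kappa}.$$

Again $M\lesssim1$. The lemma now follows from (5) and (6). ∎

For a pair at distance $d$, (3) gives

$$c\,a_u[2d]\,a_v[2d]\le p(u,v)\le a_u[d]\,a_v[d]. \tag{7}$$

Lemma C.2, with $r_0=2d$ and $L=C\ell(2d)$, proves the general bounds of the theorem.

**Heavy tails.** Now (I) holds with $L=C$. By Lemma C.2 and (7), it suffices to prove (II) with $L=C$.

Fix $v$ and $r$. Let $J$ be the set of indices $j$ with $d_j<r$. Put $\hat z_j=1/(b(r)R_j)$ and $\hat Y_j=Y(\hat z_j)$. The sequence $\hat Y_j$ is nondecreasing, and $\hat Y_{|J|+1}=1/a_v[r]$.

Choose constants $z_0,\theta_0>0$ with $\eta\ge\theta_0$ on $[z_0,\infty)$. Call $j\in J$ *late* if $\Lambda_j\ge3m$ and $\hat z_j\ge z_0$. For late $j$, Lemma A.1 gives $h_j\ge1/2$, so

$$\hat Y_{j+1}\ge\hat Y_j\,(R_j/R_{j+1})^{\theta_0}\ge\hat Y_j\,(1+\theta_0p_j/2).$$

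By telescoping, the late indices contribute at most $C/a_v[r]$ to $\sum_{j\in J}\hat Y_jp_j$.

Every other index has $\hat z_j\le\max\{z_0,\,4^{3m}/b(1)\}$, and so $\hat Y_j\le C$. These indices contribute at most $C\ell(r)$. Lemma C.2 with $r_0=r$ and $L=C\ell(r)$ gives

$$a_v[r]\le C\ell(r)^Cr^{-D/2}\le C/\ell(r).$$

Altogether, $\sum_{j\in J}\hat Y_jp_j\le C/a_v[r]$.

If $s\le d_j<r$, Lemma C.1 gives $1/\hat Y_j\le C(r/s)^\kappa T(z_j)$. Equivalently, $w_j\le C(r/s)^\kappa\hat Y_jp_j$. By (3), $a_{u_j}[r]\le C(r/s)^\kappa w_j$. Summing over these $j$ proves (II) with $L=C$. ∎

## Appendix D: Proof of Theorem 3.5

Use the notation of Appendix C, and write $\lesssim$ for an inequality up to a factor $C(\beta\ln(n\Delta))^C$. Under either hypothesis, dividing a cutoff by at most $\beta$ multiplies $T$ by at most $\beta^\theta$. Hence, for $1\le s\le\Delta$,

$$a_u[s]\le\beta^\theta a_u(w)\ \text{ if } d(u,w)<s,\qquad a_u(w)\le\beta^\theta a_u[s]\ \text{ if } d(u,w)\ge s .$$

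If $W$ has diameter less than $s$, the first inequality and Lemma A.4 give

$$\Big(\sum_{u\in W}a_u[s]\Big)^2\le|W|+\beta^{2\theta}\sum_{u,w\in W,\ u\ne w}p(u,w)\lesssim|W| .$$

The ball $B(v,2s)$ splits into $C$ such sets, so $H(v,s)\lesssim\sqrt{N(v,2s)}$.

Let $d=d(u,v)$. Lemma A.3 and the second inequality give

$$\frac1{a_v(u)}\lesssim1+\sum_{i\ge0:\ 2^i\le d}H(v,2^i)\lesssim\sqrt{N(v,2d)} .$$

The same bound holds with $u$ and $v$ exchanged. Multiply the two, and use $B(u,2d)\subseteq B(v,3d)$. ∎

## Appendix E: Proof of Theorem 3.6

Fix $v$, and let $p_j^t$ be the probability that $u_j$ names $v$ after step $t$. These events are independent over $j$. For $t\ge1$ we have $p_j^t\le1/2$.

As a function of $(p_i)_{i<j}\in[0,1/2]^{j-1}$, $\ln R_j$ has all its partial derivatives in $[-2,0]$. By Lemmas A.2 and A.3, there is $\vartheta$ with $1\le\vartheta\le C\ln^\gamma n$ such that $\eta\le\vartheta$ on $(0,ez_j]$ for every $j$. Put

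$$\tau_j=2\vartheta\Lambda_j,\qquad f_j^t=2\vartheta\sum_{i<j}(p_i-p_i^t)_+,\qquad g_j^t=2\vartheta\sum_{i<j}(p_i^t-p_i)_+ .$$

The best response $p_j^{t+1}$ is $T$ evaluated at the current cutoff. So for $t\ge1$,

$$p_j(1-g_j^t)\le p_j^{t+1}\le p_j\exp(f_j^t). \tag{8}$$

The lower bound is trivial when $g_j^t>1$. Summing (8) gives

$$g_j^{t+1}\le\sum_{i<j}(\tau_{i+1}-\tau_i)(e^{f_i^t}-1),\qquad f_j^{t+2}\le\sum_{i<j}(\tau_{i+1}-\tau_i)\min\{1,g_i^{t+1}\}.$$

Suppose that $f_j^t\le e^{4(\tau_j-\sigma)}$ for all $j$ and some real $\sigma$. A left Riemann sum of an increasing function is at most its integral, and $e^y-1\le2y$ on $[0,1]$. Hence

$$g_j^{t+1}\le\tfrac12e^{4(\tau_j-\sigma)}\qquad\text{whenever }\tau_j\le\sigma.$$

Consequently, for every $j$,

$$f_j^{t+2}\le\int_{-\infty}^{\tau_j}\min\{1,e^{4(\tau-\sigma)}\}\,d\tau\le\tfrac14e^{4(\tau_j-\sigma)} .$$

The supposition holds with $\sigma=0$ for $t=1,2$, because $f_j^t\le\tau_j$. So $\sigma$ increases by $(\ln4)/4$ every two steps.

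By Lemma A.4, $\tau_j\le C\ln^\gamma n\cdot\ln(n\beta)$. After the stated number of steps, all $f_j^t$ and $g_j^t$ are therefore at most $\varepsilon/2$. Inequality (8) completes the proof. ∎

## Appendix F: Proof of Theorem 4.1

Fix the target $t$. The distance to $t$ strictly decreases at each step, and each move depends only on the holder's contacts closer to $t$. So the relevant ties of a new holder are independent of the route so far.

Suppose that the holder $v$ satisfies $r/2<d(v,t)\le r$, where $r\in\{1,2,4,\dots\}$. For $u\in B(t,r/2)$ we have $B(v,3d(u,v))\subseteq B(t,6r)$. In cases (a)–(c), Theorems 3.2, 3.4 and 3.5 give $p(u,v)\ge c/(P\,N(t,6r))$. By independence, $v$ has a contact in $B(t,r/2)$ with probability at least

$$\frac{c\,N(t,r/2)}{P\,N(t,6r)}. \tag{9}$$

In case (d), Theorem 3.2 and the tail bound show that every cutoff is at most $C\ln^{1/\sigma}n$. Hence $R_v(u)\ge c/(\beta\ln^{1/\sigma}n)$. Since $v$ reciprocates at most $m$ ties, she reciprocates one from a set $U$ with probability at least $\frac1m\sum_{u\in U}p(u,v)R_v(u)$. This gives (9) again. The reciprocated sets of different holders are independent.

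From any source, the expected delivery time is therefore at most

$$CP\sum_{r=2^i<2\Delta}\frac{N(t,6r)}{N(t,r/2)} .$$

Under bounded growth, every ratio is $O(1)$.

In a doubling metric, take a maximal set $X$ of points with pairwise distances greater than $r/4$. Assign each $t$ to some $x\in X$ within distance $r/4$. Then $N(t,r/2)$ is at least the size of $t$'s cell, and $N(t,6r)\le N(x,7r)$. Hence

$$\sum_t\frac{N(t,6r)}{N(t,r/2)}\le\sum_{x\in X}N(x,7r)\le Cn,$$

because a ball of radius $7r$ contains at most $C$ points of $X$. ∎

## Appendix G: Proof of Theorem 4.2

We may assume that $n$ is large. Put $F=\exp\sqrt{\ln n\ln\ln n}$ and $J=\lceil CF\ln^2n\rceil$. Fix a shortest path for every ordered pair $(v,z)$, and write $r=d(v,z)$.

The *level* of the pair is the least integer $i\ge0$ with $N(z,4r)\le F^i$. Call a vertex $y$ on the path *heavy* if $N(y,r/4)>F^{i-1}$. Let $y^*$ be the last heavy vertex, or $v$ if there is none.

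Suppose that $y^*$ is heavy, and that $w$ lies on the path outside $B(y^*,r/4)$. Every $u\in B(y^*,r/4)$ has $\operatorname{rank}_w(u)\le N(z,4r)\le F^i$. By Theorem 3.2, $w$ receives a tie from that ball with probability at least $c/(F\ln n)$, independently over $w$.

So, except with probability $n^{-3}$, a message that follows the path can enter $B(y^*,r/4)$ within $J$ steps. With probability at least $1-1/n$, this holds for all pairs at once.

To route from $v$ to $z$, follow the path if $r<16$. Otherwise proceed as follows.

1. Enter $B(y^*,r/4)$ in at most $J$ steps.
2. Route recursively to $y^*$. This task has length at most $r/4$. Its level is at most $i$, because $B(y^*,r)\subseteq B(z,4r)$.
3. Cut the path from $y^*$ to $z$ into at most $32$ pieces of length at most $r/16$, and route each piece recursively. Each piece ends at a vertex that is not heavy, so its level is at most $i-1$.

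Let $S_i$ be the largest number of steps used at level at most $i$. Then $S_0=0$. Unrolling step 2 gives

$$S_i\le(1+\log_4n)(J+32S_{i-1})+16.$$

Levels are at most $\lceil\sqrt{\ln n/\ln\ln n}\rceil$. Every route therefore has length at most

$$J\,(C\ln n)^{\lceil\sqrt{\ln n/\ln\ln n}\rceil}=\exp\big(O(\sqrt{\ln n\,\ln\ln n})\big).\qquad∎$$
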